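\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand\vep{\varepsilon}
\newcommand\mbK{{\mathbb K}}
\newcommand\mbR{{\mathbb R}}
\newcommand\mbP{{\mathbb P}}
\newcommand\mcL{{\mathcal L}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\tr{tr}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}

\begin{document}
\title{A Short Proof of the Optimal Prediction Rate for Additive Function-on-Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive function-on-function regression lets one curve depend nonlinearly on another. Reimherr, Sriperumbudur and Taoufik showed that penalized least squares in a reproducing kernel Hilbert space predicts at the rate $n^{-2r/(2r+1)}$ in this model, where $r$ describes the decay of certain eigenvalues. We give a short proof of their theorem under the same assumptions. It has two steps. The prediction error is at most eight times the expected in-sample error of a fit to one more observation, and that error is bounded by a standard trace computation. The argument shortens a leave-one-out method of Mourtada and Rosasco and extends it to functional outcomes and unbounded designs. It uses no deviation bound for the empirical covariance operator, and it strengthens the theorem to an explicit bound in expectation.
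\end{abstract}

\section{Introduction}
Regression with curves as predictors is a central problem of functional data analysis; see \citet{RS} for an introduction. Since the predictor is infinite dimensional, the fit must be regularized. A common choice of penalty is the norm of a reproducing kernel Hilbert space (RKHS), and the prediction error then depends on the spectrum of an operator $C$ that combines the kernel with the law of the predictor.

For scalar outcomes, \citet{CY} found the minimax prediction rate in the linear model under a fourth moment condition, and \citet{WR} did so in the additive model. Later work on the linear model includes \citet{GSS}, who treat general spectral regularization, and \citet{LS}, who treat divide-and-conquer estimators and introduce higher order moment conditions to obtain rates in expectation.

For functional outcomes, linear models were studied by \citet{Lian} and \citet{Sun}. The rate for the additive model of \citet{SSG} is Theorem 1 of \citet{RST}, a paper we refer to as RST. Their proof follows \citet{CY}. It separates a bias term, splits the remainder into five parts, and bounds these with five auxiliary lemmas involving fractional powers of $C$. The main work is to compare $C$ with its empirical version $C_n$. The argument of \citet{Lian} for the linear model is shorter, but it too expands the error into several terms and requires a weighted bound on $C_n-C$.

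The simplest related analysis we know, and the closest to ours, is that of \citet{MR} for ridge regression with a scalar outcome and a bounded covariate. They replace covariance concentration by exchangeability of the training points and the test point. Bias and variance each receive a leave-one-out argument, which begins with the Sherman--Morrison identity and ends with operator concavity. Other arguments of this kind appear in \citet{FW}, \citet{Zhang}, \citet{MG} and \citet{VZ}. The theorem of \citet{MR} does not cover the setting of RST, where each observation contributes an operator that may have infinite rank and whose norm need not be a bounded random variable.

Our purpose is to prove the theorem of RST as simply as possible. From \citet{MR} we take the idea of adding the test point to the sample, together with the identity that describes its effect. We make three changes. First, we apply the identity once, to the whole error, so that bias and variance need no separate treatment. Second, we observe that only the test point has to be bounded. The fourth moment condition lets us discard large test points by one use of the Cauchy--Schwarz inequality, and the training sample is left untouched. This device is familiar from the Paley--Zygmund inequality and from lower tail bounds for sample covariances \citep{Oli}. Third, we replace operator concavity by the inequality $x/(1+x)\le\min(1,x)$. What remains is the usual fixed design calculation for ridge regression \citep[see, e.g.,][]{HKZ}.

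Section \ref{s:model} sets up the model, Section \ref{s:theory} states the theorem, and Section \ref{s:conc} concludes. The complete proof is in the appendix. It uses no lemma from the papers above.

\section{Model and Background}\label{s:model}
Let $\mbK$ be an RKHS of functions on $[0,1]^2\times\mbR$ with kernel $k$, and let $k_{t,s,x}\in\mbK$ represent evaluation at $(t,s,x)$. Each predictor curve $X_i$ defines a linear map $A_i:\mbK\to L^2[0,1]$ by
\begin{equation}\label{e:A}
(A_if)(t)=\int_0^1 f(t,s,X_i(s))\,ds=\Big\langle f,\int_0^1k_{t,s,X_i(s)}\,ds\Big\rangle_{\mbK}.
\end{equation}
As in RST, the existence of these integrals is part of the model, and $\mbK$ is regarded as a subspace of $L^2([0,1]^2\times\mbR)$. The data are pairs of curves $(X_i,Y_i)$ with
\begin{equation}\label{e:model}
Y_i=A_ig+\vep_i,\qquad i=1,\dots,n,
\end{equation}
where $g\in\mbK$ is unknown. For $\lambda>0$ the estimator is
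\begin{equation}\label{e:est}
\hat g=\arg\min_{f\in\mbK}\Big\{\frac1n\sum_{i=1}^n\|Y_i-A_if\|^2+\lambda\|f\|_\mbK^2\Big\}.
\end{equation}
A norm without a subscript is that of $L^2[0,1]$.

Write $\mcL_k$ for the integral operator with kernel $k$ on $L^2([0,1]^2\times\mbR)$. Its nonnegative square root maps $(\ker\mcL_k)^\perp$ isometrically onto $\mbK$. We need this standard fact only to translate the eigenvalue assumption of RST into our notation.

\section{Asymptotic Theory}\label{s:theory}
Let $(X_{n+1},\vep_{n+1})$ be a further independent draw, and let $\E^*$ denote expectation given the $n$ observed pairs. The excess risk is the mean squared distance between the fitted prediction and the ideal one:
\begin{equation}\label{e:risk}
\Re_n=\E^*\|A_{n+1}(\hat g-g)\|^2
=\E^*\int_0^1\Big(\int_0^1(\hat g-g)(t,s,X_{n+1}(s))\,ds\Big)^2dt.
\end{equation}
The following conditions are those of RST, in the same order.

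\begin{asu}\label{a:main}\leavevmode
\begin{enumerate}[(i)]
\item Model \eqref{e:model} holds, and $\{X_i\}$ and $\{\vep_i\}$ are two independent iid sequences.
\item The kernel $k$ is symmetric, positive definite and square integrable.
\item For some $c>0$, all $f\in\mbK$ and all $t\in[0,1]$,
\[
\E\big[(A_1f)(t)^4\big]\le c\,\big(\E\big[(A_1f)(t)^2\big]\big)^2<\infty.
\]
\item With $k^{1/2}_{t,s,x}=\mcL_k^{-1/2}k_{t,s,x}$, the operator
\[
Ch=\E\iiint k^{1/2}_{t,s,X_1(s)}\big\langle k^{1/2}_{t,s',X_1(s')},h\big\rangle_{L^2}\,ds\,ds'\,dt
\]
has a spectral decomposition whose nonzero eigenvalues satisfy $\rho_j\asymp j^{-2r}$ for some $r>1/2$.
\item The errors are centered, and $\E[\vep_1(t)^2]\le M<\infty$ for all $t$.
\item The function $g$ belongs to a closed bounded ball $\Omega\subset\mbK$.
\end{enumerate}
\end{asu}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:main} hold and put $\tau=\sum_j\rho_j$. Whenever $n\lambda\ge4c\tau$,
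\begin{equation}\label{e:main}
\E\Re_n\le8\lambda\|g\|_\mbK^2+\frac{8M}{n}\sum_j\min\Big(1,\frac{\rho_j}{\lambda}\Big).
\end{equation}
Consequently, if $\lambda\asymp n^{-2r/(2r+1)}$, then $\sup_{g\in\Omega}\E\Re_n=O(n^{-2r/(2r+1)})$ and
\begin{equation}\label{e:rst}
\lim_{a\to\infty}\limsup_{n\to\infty}\sup_{g\in\Omega}\mbP\Big(\Re_n\ge a\,n^{-\frac{2r}{2r+1}}\Big)=0.
\end{equation}
\end{theorem}

Statement \eqref{e:rst} is Theorem 1 of RST. That theorem is an upper bound; for optimality RST refer to the scalar outcome result of \citet{WR}, which we do not revisit.

The main text of RST (arXiv version) differs in a few places from their proof, and there we follow the proof. The proof uses centered errors and the factor $1/n$ in \eqref{e:est}, and it arrives at the exponent in \eqref{e:rst}, which the statement prints with an extra minus sign. It also works with the risk \eqref{e:risk}, whereas their Section 4 prints the square inside the integral over $s$.\footnote{With the square inside, no estimator need be consistent. Let $X_1$ be a constant curve whose value is uniform on $[0,1]$. Let $\mbK$ have the orthonormal basis $f_0=(2s-1)1_{[0,1]}(x)$ and $f_j=j^{-r}w_j(x)$, $j\ge1$, where the $w_j$ are the Rademacher functions extended by zero. Then (ii)--(iv) hold with $c=3$ and $\rho_j=j^{-2r}$. The functions $g=f_0$ and $g=-f_0$ generate the same data, yet their squared distance in the printed loss is $4/3$.}

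The proof needs less than Assumption \ref{a:main}. Condition (ii) serves only to define $C$. For any separable $\mbK$ one may instead take the $\rho_j$ to be the eigenvalues of $\E[A_1^*A_1]$. Condition (iii) serves only to discard large test points. If $k$ is bounded, then $\|A_i\|_{op}^2\le\sup k$, so there is nothing to discard once $n\lambda\ge\sup k$, and (iii) can be dropped. From (iv) we use only $\tau<\infty$ for \eqref{e:main}, and only the upper bound on $\rho_j$ for the rate. The variance bound in (v) enters only through $\E\|\vep_1\|^2\le M$.

The idea is to refit the model with the new observation included. Unless that observation is unusually large, including it without its noise cannot reduce the error there by more than a factor of two, and the noise can only increase the mean squared error. The new observation is now one of $n+1$ exchangeable training points. Its expected error is therefore the expected in-sample error, which can be computed with the design held fixed.

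\section{Conclusions and Future Work}\label{s:conc}
The prediction rate for additive function-on-function regression follows from one comparison between out-of-sample and in-sample error. The additive form plays no part after Section \ref{s:risk}. The bound \eqref{e:main} thus holds for any iid Hilbert--Schmidt operators $A_i$ satisfying \eqref{e:second} and \eqref{e:fourth}, such as those arising when the range of integration over $s$ depends on $t$. The argument does use that the true function lies in $\mbK$ and that the penalty is quadratic. It would be interesting to find an equally short proof for the misspecified models of \citet{LS} or the spectral methods of \citet{GSS}.

\appendix
\section{Proof of Theorem \ref{t:main}}

\subsection{Re-expressing the Assumptions}\label{s:risk}
By the reproducing property, $\langle Ch,h\rangle_{L^2}=\E\|A_1\mcL_k^{1/2}h\|^2$. Applying $\mcL_k^{1/2}$ to an orthonormal eigenbasis of $C$ in $(\ker\mcL_k)^\perp$ therefore gives an orthonormal basis $\{\phi_j\}$ of $\mbK$ with
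\begin{equation}\label{e:second}
\E\|A_1\phi_j\|^2=\rho_j,\qquad\text{so that}\qquad
\E\|A_1\|_{op}^2\le\E\sum_j\|A_1\phi_j\|^2=\tau<\infty.
\end{equation}
Here zero eigenvalues are included; they contribute to none of our sums. By \eqref{e:A} and \eqref{e:second}, each $A_i$ is almost surely Hilbert--Schmidt. Minkowski's integral inequality and (iii) give, for every $f\in\mbK$,
\begin{equation}\label{e:fourth}
\big(\E\|A_1f\|^4\big)^{1/2}\le\int_0^1\big(\E\big[(A_1f)(t)^4\big]\big)^{1/2}dt\le\sqrt c\,\E\|A_1f\|^2.
\end{equation}

\subsection{Re-expressing the Estimator}
Put $\mu=n\lambda$ and assume $\mu\ge4c\tau$. For $m\in\{n,n+1\}$ define
\[
S_m=\sum_{i=1}^mA_i^*A_i,\qquad B_m=S_m+\mu I,\qquad
z_m=\sum_{i=1}^mA_i^*\vep_i-\mu g,\qquad d_m=B_m^{-1}z_m.
\]
Note that $\|B_m^{-1}\|_{op}\le1/\mu$. The normal equation for \eqref{e:est} is $B_n\hat g=\sum_{i\le n}A_i^*Y_i=B_ng+z_n$, so $\hat g-g=d_n$. Likewise $d_{n+1}$ is the error of the fit to $n+1$ observations with the same $\mu$. Writing $A=A_{n+1}$, we have $\Re_n=\E^*\|Ad_n\|^2\le\tau\|d_n\|_\mbK^2<\infty$.

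\subsection{Proof of Theorem \ref{t:main} - Adding One Observation}
Let $u=B_{n+1}^{-1}z_n$. Then $B_nd_n=z_n=B_nu+A^*Au$, and so
\[
Ad_n=(I+AB_n^{-1}A^*)\,Au.
\]
Hence $\|Ad_n\|\le2\|Au\|$ on the event $G=\{\|A\|_{op}^2\le\mu\}$. By \eqref{e:second} and Markov's inequality, $\mbP(G^c)\le\tau/\mu\le1/(4c)$. Under $\E^*$ the function $d_n$ is fixed and $A$ has the law of $A_1$. The Cauchy--Schwarz inequality and \eqref{e:fourth} thus give
\[
\Re_n\le4\E^*\|Au\|^2+\big(\E^*\|Ad_n\|^4\big)^{1/2}\,\mbP(G^c)^{1/2}
\le4\E^*\|Au\|^2+\tfrac12\Re_n.
\]
Finally, $Au$ is the mean of $Ad_{n+1}$ over $\vep_{n+1}$ with all other variables fixed. By Jensen's inequality,
\begin{equation}\label{e:step1}
\E\Re_n\le8\E\|Au\|^2\le8\E\|Ad_{n+1}\|^2.
\end{equation}

\subsection{Proof of Theorem \ref{t:main} - Controlling the In-Sample Error}
Drop the subscript $n+1$ from $S$, $B$, $z$ and $d$. Since $d$ is a symmetric function of the $n+1$ iid pairs $(X_i,\vep_i)$,
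\[
(n+1)\E\|Ad\|^2=\E\sum_{i=1}^{n+1}\|A_id\|^2\le\E\langle Bd,d\rangle_\mbK=\E\langle z,B^{-1}z\rangle_\mbK.
\]
Given $X_1,\dots,X_{n+1}$, the errors are independent and centered, so the cross terms on the right have mean zero. Also $\langle A_i^*\vep_i,B^{-1}A_i^*\vep_i\rangle_\mbK\le\|\vep_i\|^2\tr(A_iB^{-1}A_i^*)$. Therefore
\begin{align*}
\E\big[\langle z,B^{-1}z\rangle_\mbK\mid X_1,\dots,X_{n+1}\big]
&\le\mu^2\langle g,B^{-1}g\rangle_\mbK+M\sum_{i=1}^{n+1}\tr(A_iB^{-1}A_i^*)\\
&\le\mu\|g\|_\mbK^2+M\tr(B^{-1}S).
\end{align*}
Because $x/(x+\mu)\le\min(1,x/\mu)$ for $x\ge0$, the operator $B^{-1}S$ is dominated both by $I$ and by $S/\mu$. Computing its trace in the basis $\{\phi_j\}$ and using \eqref{e:second},
\[
\E\tr(B^{-1}S)\le\sum_j\min\Big(1,\frac{(n+1)\rho_j}{\mu}\Big)\le\frac{n+1}{n}\sum_j\min\Big(1,\frac{\rho_j}{\lambda}\Big).
\]
The last three displays and \eqref{e:step1} prove \eqref{e:main}.

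For the rate, choose $K$ with $\rho_j\le Kj^{-2r}$. The sum in \eqref{e:main} is at most
\[
\int_0^\infty\min\Big(1,\frac{Kx^{-2r}}{\lambda}\Big)dx=\frac{2r}{2r-1}\Big(\frac K\lambda\Big)^{1/(2r)}.
\]
If $\lambda\asymp n^{-2r/(2r+1)}$, then $n\lambda\to\infty$, so \eqref{e:main} applies for all large $n$. Both of its terms are $O(n^{-2r/(2r+1)})$, uniformly over $g\in\Omega$. Markov's inequality now gives \eqref{e:rst}. \qed

\end{document}
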